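# Tight Limits of Data Reduction for Euclidean Fair-Range Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation schemes of Zhang et al. (NeurIPS 2024) for Euclidean fair-range $k$-median and $k$-means begin by shrinking the client set and the dimension, while keeping every facility. We determine how far polynomial-time preprocessing can shrink the whole instance when the dimension is unrestricted. Suppose that the facilities carry $\Gamma$ distinct subsets of $\ell$ demographic labels. We show that $\Gamma\ell\,(k/\varepsilon)^{O(1/\varepsilon^2)}$ bits suffice to recover a $(1+\varepsilon)$-approximate solution. Our main result is a matching lower bound. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is an absolute constant $c>0$ such that $O(\Gamma k^{c/\varepsilon^2})$ bits do not suffice for any sufficiently small fixed $\varepsilon$, even with randomization and arbitrary encodings. The bound already holds for one label. Under the same assumption, ordinary discrete Euclidean $k$-median and $k$-means therefore have optimal compression exponent $\Theta(1/\varepsilon^2)$, and no approximate kernels of size $g(\varepsilon)k^{O(1)}$ for any function $g$.

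## 1 Introduction

Fair-range clustering selects representatives for a data set while controlling how many come from each demographic group. An instance $\mathcal I=(\ell,k,\mathcal C,\mathcal F,\vec\alpha,\vec\beta,\rho,\tau)$ has clients $\mathcal C$ and facilities $\mathcal F$ in $\mathbb R^d$, and each facility $f$ has a label set $\tau(f)\subseteq\{1,\dots,\ell\}$. A set $\mathcal H\subseteq\mathcal F$ of at most $k$ facilities is feasible if every label $\lambda$ occurs on at least $\alpha_\lambda$ and at most $\beta_\lambda$ of its members. Its cost is $\sum_{x\in\mathcal C}\min_{f\in\mathcal H}\|x-f\|^\rho$. Minimizing this cost is the *fair-range $k$-median* (`FkMed`) problem for $\rho=1$ and the *fair-range $k$-means* (`FkMeans`) problem for $\rho=2$. We write $\Gamma\le2^\ell$ for the number of distinct sets $\tau(f)$.

Thejaswi et al. [2022] gave constant-factor approximations parameterized by $k$ and $\ell$. For Euclidean inputs, Zhang et al. [2024] improved the ratio to $1+\varepsilon$. Their first step is a polynomial-time data reduction that leaves $(k\varepsilon^{-1}\log n)^{O(1)}$ clients in $\varepsilon^{-O(1)}(\log k+\log\log n)$ dimensions, where $n=|\mathcal C\cup\mathcal F|$.

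This step discards no facility. In continuous clustering there is nothing to discard, because centers can be recomputed from the clients. As Zhang et al. point out, that is not possible here, since a center must be an actual facility with suitable labels. Can the reduction be completed, so that the entire instance becomes about as small as a coreset?

We show that it cannot, and identify the correct size. We call the output of a polynomial-time preprocessing algorithm a *summary* (Definition 1). It may be any bit string. The following statements hold for both objectives in unrestricted dimension. The first two assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$ and a sufficiently small fixed $\varepsilon$.

- **One label.** Summaries of size $O(k^{c/\varepsilon^2})$ do not exist, even with a vacuous fairness constraint and only $O(k/\varepsilon^2)$ clients (Theorem 1 in Section 3.3).
- **Many labels.** Summaries of size $O(\Gamma k^{c/\varepsilon^2})$ do not exist, even if $\Gamma$ exceeds any prescribed power of $k$ and $\ell=O(\log\Gamma)$. The costs of labels and geometry thus multiply (Theorem 2 in Section 3.4).
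- **Upper bound.** Randomized summaries of size $\Gamma\ell\,(k/\varepsilon)^{O(1/\varepsilon^2)}$ exist (Theorem 3 in Section 4).

The lower bounds are the main contribution. The upper bound combines standard tools.

### 1.1 Other Related Work

Euclidean coresets have size polynomial in $k/\varepsilon$ [Huang and Vishnoi, 2020, Cohen-Addad et al., 2021]. Lower bounds for them [Cohen-Addad et al., 2022, Hu et al., 2026] are therefore polynomial as well, and they concern only the clients. Jiang et al. [2025] studied dimension reduction with discrete centers. Karthik and Minzer [2026] proved conditional bounds on the running time of Euclidean approximation schemes. Gadekar and Thejaswi [2025] showed that fair-range clustering is hard to approximate even when feasibility is easy.

Approximate kernels were introduced by Lokshtanov et al. [2017]. Bandyapadhyay et al. [2021] applied them to equal-size clustering, parameterized by the cost. Lower bounds on the exponent of an *exact* kernel go back to Dell and van Melkebeek [2014], who built on Fortnow and Santhanam [2011]. The closest result to ours is the bound of Dell and Marx [2012] for perfect matchings in hypergraphs. It provides no constant gap in the fraction of covered elements, so it does not apply to a fixed $\varepsilon$. We know of no earlier lower bound for Euclidean clustering summaries in which the exponent of $k$ grows with $1/\varepsilon$.

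Our packing gadget is a hypergraph relative of Ruzsa–Szemerédi graphs with linear-size induced matchings [Fischer et al., 2002]. Fomin et al. [2023] connected such graphs to lossy kernelization protocols for vertex cover. Reducing coverage to clustering is a familiar step [Guha and Khuller, 1999, Cohen-Addad and Karthik, 2019]. The normalized indicator vectors that we use also appear in coreset lower bounds [Cohen-Addad et al., 2022].

### 1.2 Preliminaries

Let $[i]=\{1,\dots,i\}$. Logarithms are binary. Coordinates are rational, points may be repeated, and $|\mathcal I|$ denotes the encoding length of $\mathcal I$.

**Definition 1 (summary)** *A class of instances has $(1+\varepsilon)$-summaries of size $\sigma$ if there are a randomized polynomial-time algorithm and a function $\mathcal O$ with the following behavior. Given a feasible instance from the class, the algorithm writes a string $J$ of at most $\sigma$ bits and receives $\mathcal O(J)$. It then outputs a feasible $(1+\varepsilon)$-approximate solution with probability at least $2/3$. The function $\mathcal O$ is arbitrary, except that $|\mathcal O(J)|$ is polynomial in $|J|$.*

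The algorithm keeps access to its input throughout, and the degree of its running time may depend on $\varepsilon$. Approximate kernels and compressions [Lokshtanov et al., 2017] are special cases, in which $\mathcal O$ returns an optimal solution of the reduced instance.

We encode Boolean formulas as strings $y\in\{0,1\}^N$ with $N$-bit witnesses, so that every sufficiently large length has a satisfiable string. The next lemma adapts the information-theoretic argument of Drucker [2015] to algorithms that continue computing after their query. Proofs of the lemmata that are not quoted from the literature appear in the appendices.

**Lemma 1** *Let $t=t(N)$ be a nonconstant polynomial. Suppose that a randomized polynomial-time algorithm decides, with error at most $1/3$, whether any of $t$ given formulas of length $N$ is satisfiable, using one query of $o(t)$ bits to a function $\mathcal O$ as above. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

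We also use PCPs of proximity and coresets. Clauses of a 3-CNF formula have at most three literals and are counted with multiplicity.

**Lemma 2 (Ben-Sasson et al. [2006], Dinur [2007])** *For every $\delta>0$ there are a constant $\gamma_0>0$ and a polynomial-time algorithm that turns a satisfiable circuit into a 3-CNF formula whose variables include the circuit's inputs, such that:*

*(i) every accepted input extends to a satisfying assignment;*

*(ii) if an assignment violates at most a $\gamma_0$ fraction of the clauses, then its restriction to the inputs is within relative Hamming distance $\delta$ of an accepted input.*

**Lemma 3 (Huang and Vishnoi [2020], Cohen-Addad et al. [2021])** *Given $\mathcal C\subset\mathbb R^d$, an integer $k$, $\rho\in\{1,2\}$, and $\eta\in(0,1/2)$, a randomized polynomial-time algorithm finds a positively weighted subset of $\mathcal C$ of size $(k/\eta)^{O(1)}$. With probability at least $2/3$, this subset preserves the cost of every set of at most $k$ centers within a factor $1\pm\eta$.*

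## 2 An Overview of Our Constructions

Place the elements of a set system at orthonormal vectors, and represent a set of size $r^2$ by its normalized indicator vector. Covering a client lowers its cost by a fraction $\Theta(1/r)$. A $(1+\varepsilon)$-approximation can therefore detect a constant gap in coverage for sets of size $\Theta(1/\varepsilon^2)$. In view of Lemma 1, we want to pack $N^s$ formulas into one coverage instance with sets of size $O(s)$ and only $N^{O(1)}$ elements.

The difficulty is the gap. If each formula uses a small part of the universe, then its satisfiability barely affects the cost. If each uses a constant fraction, then sets from different formulas might combine into a good cover.

We resolve this by dividing a solution into a *verifier* and many *readers*. The verifier commits to a codeword encoding an index and a satisfiable formula, which a PCP of proximity enforces. Each reader selects one formula from the input list and asserts $O(s)$ bits of its codeword. The code has two properties:

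1. Readers that select the same formula assert every bit exactly once.
2. If the verifier's pair is absent from the list, then half of the readers make $\Omega(s)$ false assertions *whichever formula they select*.

The second property makes mixing formulas useless. To gain the further factor $\Gamma$, we superimpose many such instances and mark each by its own label set. Auxiliary clients then penalize solutions that mix label sets.

## 3 The Lower Bounds

Section 3.1 constructs the code, and Section 3.2 turns it into a coverage instance. Sections 3.3 and 3.4 give the clustering instances. Throughout, $s\ge1$ is a fixed integer and $N$ is sufficiently large in terms of the fixed parameters. Exponents written as $O(1)$ are absolute constants.

### 3.1 The Code

We start with a code of polynomial length in which every word is identified by each block of its own partition.

**Lemma 4** *Given $q\ge2$, one can construct in $q^{O(1)}$ time an integer $m\le q^{O(1)}$, a set $\mathcal X$ of size $12m$, and, for each of $q$ symbols $w$, a word $E_w\in\{0,1\}^{\mathcal X}$ and a partition $\mathcal X_{w,1},\dots,\mathcal X_{w,m}$ of $\mathcal X$ into blocks of size $12$. For all $v\ne w$ and all $i\in[m]$, the words $E_v$ and $E_w$ differ somewhere in $\mathcal X_{w,i}$.*

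Choose a prime $q\in[2N,4N]$, and apply Lemma 4 with symbol set $\mathbb F_q$. Let $\mathcal G$ be the set of the $q^s$ polynomials over $\mathbb F_q$ that have degree at most $s$ and constant term zero. We regard a string $y\in\{0,1\}^N$ as the coefficient list of a polynomial of degree less than $N$. For $g\in\mathcal G$, define a binary word by
$$W_{g,y}(p,j,x)=E_{y(p)+g(j)}(x),\qquad (p,j,x)\in\mathbb F_q\times[2s]\times\mathcal X .$$
Put $D=24s$. The length of this word is $M=Dqm\le N^{O(1)}$. We number its positions by $[M]$, and identify a word $W$ with the set $\{(x,W(x)):x\in[M]\}$.

The next lemma supplies the readers. The set $\mathcal A_{i,g}$ contains the assertions of reader $i$ when it selects index $g$.

**Lemma 5** *Given strings $(y_g)_{g\in\mathcal G}$, one can construct in polynomial time sets $\mathcal A_{i,g}\subseteq[M]\times\{0,1\}$ of size $D$, for $i\in[M/D]$ and $g\in\mathcal G$, such that:*

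*(i) $\bigcup_i\mathcal A_{i,g}=W_{g,y_g}$ for each $g$;*

*(ii) if $y\ne y_g$, then $|W_{g,y}\cap\bigcup_i\mathcal A_{i,g_i}|\le(1-\frac1{48})M$ for all choices of $g_1,\dots,g_{M/D}\in\mathcal G$.*

### 3.2 The Coverage Instance

Call $W_{g,y}$ *good* if $y$ is satisfiable. This notion does not depend on the input list. We need a test for goodness in which each variable occurs boundedly often and a constant fraction of the variables are copies of the word.

**Lemma 6** *There are an absolute integer $\Lambda$ and an absolute constant $\gamma_1\in(0,\frac1{200}]$ with the following property. From $N$ and $s$, one can construct in polynomial time an integer $R\le N^{O(1)}$ and a 3-CNF formula $\Psi$ with $4RM$ variables, each occurring in at most $\Lambda$ clauses. The variables include $u_{j,x}$ for $j\in[R]$ and $x\in[M]$, and:*

*(i) for each good word $W$, some satisfying assignment has $u_{j,x}=W(x)$ for all $j,x$;*

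*(ii) for each assignment violating at most $\gamma_1RM$ clauses, there is a good word $W$ such that $u_{j,x}\ne W(x)$ for at most $RM/100$ pairs $(j,x)$.*

Combining this verifier with $R$ copies of the readers gives the required gap.

**Lemma 7** *There are an absolute integer $\kappa\ge4$ and an absolute constant $\gamma\in(0,1)$ with the following property. Given $N^s$ formulas of length $N$, one can construct in polynomial time a universe $\mathcal U$, an integer $P$, and an indexed family $\mathbb S$ of at least $P$ subsets of $\mathcal U$, such that:*

*(i) $\mathcal U$ and $P$ depend only on $N$ and $s$, and $P\le|\mathcal U|\le N^\kappa$;*

*(ii) each set has at most $2|\mathcal U|/P$ elements, and $2|\mathcal U|/P\le\kappa s$;*

*(iii) if some formula is satisfiable, then some $P$ sets cover $\mathcal U$;*

*(iv) otherwise, any collection of at most $P$ sets misses at least $\gamma|\mathcal U|$ elements.*

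### 3.3 The Instances with One Label

Define the absolute constants
$$\theta=\frac{\gamma}{64},\qquad \varepsilon_0=\frac{\theta}{8\sqrt\kappa},\qquad c=\frac{\varepsilon_0^2}{4(\kappa+1)}.$$
Given $\varepsilon\in(0,\varepsilon_0]$, let $s=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$ and $r=\lceil\sqrt{\kappa s}\rceil$. Since $2\le r\le2\sqrt{\kappa s}$ and $s\ge\varepsilon_0^2/(2\varepsilon^2)$, we have
$$2r\varepsilon\le\theta/2\qquad\text{and}\qquad(\kappa+1)c/\varepsilon^2\le s/2.\tag{1}$$

In our instances, all points are unit vectors and every client–facility inner product is $0$ or $1/r$. In the latter case we say that the facility *covers* the client. A nonempty solution that leaves a fraction $\vartheta$ of the clients uncovered has cost
$$|\mathcal C|\,(2-2/r)^{\rho/2}\,(1+\vartheta\Delta),\qquad\text{where }\Delta=(1-1/r)^{-\rho/2}-1\ge\frac1{2r}.$$
Hence, if some feasible solution covers all clients, then every $(1+\varepsilon)$-approximate solution satisfies
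$$\vartheta\le2r\varepsilon\le\theta/2.\tag{2}$$

**Theorem 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\varepsilon\in(0,\varepsilon_0]$. In unrestricted dimension, neither `FkMed` nor `FkMeans` has $(1+\varepsilon)$-summaries of size $O(k^{c/\varepsilon^2})$. This holds even for instances with $O(k/\varepsilon^2)$ clients and a single label, carried by all facilities, with range $[1,k]$.*

**Proof** Apply Lemma 7 to $t=N^s$ formulas and set $k=P$. Take orthonormal vectors $e_u$ for $u\in\mathcal U$, together with $r^2$ further orthonormal *padding vectors* $o_1,\dots,o_{r^2}$. The clients are the vectors $e_u$, and there are at most $\kappa sk/2=O(k/\varepsilon^2)$ of them. For each $S\in\mathbb S$, create the facility
$$f_S=\frac1r\Big(\sum_{u\in S}e_u+\sum_{i=1}^{r^2-|S|}o_i\Big).\tag{3}$$
This is well defined because $|S|\le\kappa s\le r^2$. It is a unit vector, and it covers exactly the clients $e_u$ with $u\in S$.

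Run the supposed summary algorithm. Accept if it returns a feasible solution leaving less than a $\theta$ fraction of the clients uncovered. If some formula is satisfiable, then Lemma 7(iii) and inequality (2) show that we accept with probability at least $2/3$. Otherwise, Lemma 7(iv) shows that we never accept.

Since $k\le N^\kappa$, inequality (1) bounds the query length by $O(N^{s/2})=o(t)$. Lemma 1 now gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. □

The constant hidden in the summary size may depend on $\varepsilon$. Theorem 1 therefore excludes schemes of size $g(\varepsilon,\ell)k^{O(1)}$ for every function $g$.

### 3.4 Extensions to Many Labels

**Theorem 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\varepsilon\in(0,\varepsilon_0]$ and an integer $a\ge1$. In unrestricted dimension, neither `FkMed` nor `FkMeans` has $(1+\varepsilon)$-summaries of size $O(\Gamma k^{c/\varepsilon^2})$, even for instances with $\Gamma\ge k^a$ and $\ell\le13\log\Gamma$.*

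**Proof** Let $T=N^{a(\kappa+1)}$. Split $t=TN^s$ formulas into $T$ lists of length $N^s$, and apply Lemma 7 to each. This yields families $\mathbb S_1,\dots,\mathbb S_T$ with common $\mathcal U$ and $P$.

Let $L=\lceil6\log T\rceil$. The greedy Gilbert–Varshamov construction finds, in polynomial time, words $z_1,\dots,z_T\in\{0,1\}^L$ with pairwise Hamming distance at least $L/4$. The labels are a symbol $\star$ and the pairs in $[L]\times\{0,1\}$. Every label has lower and upper bound $P$, and $k=(L+1)P$. The points are as follows.

- For each $S\in\mathbb S_i$, create the *set facility* $f_S$ of equality (3). Its labels are $\star$ and $(\lambda,z_i(\lambda))$ for all $\lambda\in[L]$.
- For each $u\in\mathcal U$, place $LP^2$ clients at $e_u$.
- For each $\lambda\in[L]$, take a $P\times P$ grid. Give each of its rows and columns $\omega$ two new orthonormal vectors $e_\omega,e'_\omega$ and the facility $\frac1r(e_\omega+e'_\omega+\sum_{i=1}^{r^2-2}o_i)$. A row has the single label $(\lambda,0)$, and a column has the single label $(\lambda,1)$.
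- For the cell in row $\omega$ and column $\omega'$, place $|\mathcal U|$ clients at $\frac12(e_\omega+e'_\omega+e_{\omega'}+e'_{\omega'})$.

All points are unit vectors, and all client–facility inner products are $0$ or $1/r$. A cell is covered exactly by its row and its column. Half of the clients represent elements and half represent cells.

A feasible solution contains exactly $P$ set facilities. Let $n_{\lambda,b}$ of them have label $(\lambda,b)$, so that $n_{\lambda,0}+n_{\lambda,1}=P$. In grid $\lambda$, the solution must open exactly $P-n_{\lambda,0}$ rows and $P-n_{\lambda,1}$ columns. Conversely, any such choice opens $k$ facilities and is feasible. It leaves $n_{\lambda,0}n_{\lambda,1}$ cells of grid $\lambda$ uncovered.

If some formula is satisfiable, choose a cover from its family. Every product $n_{\lambda,0}n_{\lambda,1}$ is then zero, so all clients are covered.

Suppose that no formula is satisfiable, and consider a feasible solution. There are two cases.

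1. One family supplies at least $(1-\gamma/4)P$ of its set facilities. The other set facilities cover at most $(\gamma P/4)(2|\mathcal U|/P)=\gamma|\mathcal U|/2$ elements. By Lemma 7(iv), at least a $\gamma/2$ fraction of $\mathcal U$ is uncovered.
2. No family supplies that many. Then at least $\gamma P^2/8$ unordered pairs of its set facilities come from different families. Each such pair contributes at least $L/4$ to $\sum_\lambda n_{\lambda,0}n_{\lambda,1}$. At least a $\gamma/32$ fraction of the $LP^2$ cells is therefore uncovered.

In both cases, at least a $\theta$ fraction of all clients is uncovered. The acceptance rule from Theorem 1 thus decides whether some formula is satisfiable.

Finally, $\Gamma=T+2L$ and $k\le N^{\kappa+1}$. For large $N$, this gives $\Gamma\ge k^a$ and $\ell=2L+1\le13\log\Gamma$. By inequality (1), the query has $O(TN^{s/2})=o(t)$ bits, and Lemma 1 applies. □

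Taking $a$ large shows, under the same assumptions, that size $O(\Gamma^{1-\eta}k^A)$ is impossible for all constants $\eta>0$ and $A$. In particular, size $O(2^{\ell/14}k^A)$ is impossible.

## 4 The Matching Upper Bound

A sample of $O(1/\varepsilon^2)$ clients is enough to rank the facilities that might serve a cluster. We prove this using the sample-mean argument of Inaba et al. [1994] and the embedding of Schoenberg [1938]. For a distribution $\mu$ on finitely many clients, let $\mathrm{cost}_\mu(f)=\mathbb E_{x\sim\mu}\|x-f\|^\rho$. For a tuple $\mathcal T$ of clients, let $\mathrm{cost}_{\mathcal T}(f)$ be the corresponding average.

**Lemma 8** *For every such $\mu$ and every integer $h\ge1$, there is an $h$-tuple $\mathcal T$ from the support of $\mu$ such that, for all $f,f'\in\mathcal F$,*
$$\mathrm{cost}_{\mathcal T}(f')\le(1+\tfrac1h)\,\mathrm{cost}_{\mathcal T}(f)\quad\Longrightarrow\quad\mathrm{cost}_\mu(f')\le(1+\tfrac5{\sqrt h})^2\,\mathrm{cost}_\mu(f).$$

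**Algorithm 1: Reducing clients and facilities**

**Input:** An instance $\mathcal I$ and a number $\varepsilon\in(0,1/2)$

**Output:** Weighted clients $\mathcal C'$ and facilities $\mathcal F'\subseteq\mathcal F$

1. Set $\eta=\varepsilon/10$ and $h=\lceil25/\eta^2\rceil$. Compute $\mathcal C'$ by Lemma 3.
2. If $|\mathcal C'|^h\ge|\mathcal F|$, return $(\mathcal C',\mathcal F)$.
3. For each $\mathcal T\in(\mathcal C')^h$ and each $f\in\mathcal F$, compute an upper estimate of $\mathrm{cost}_{\mathcal T}(f)$ within a factor $1+1/h$.
4. For each $\mathcal T$ and each label set, mark the $k$ facilities with that label set whose estimates are smallest. Mark all of them if there are fewer than $k$.
5. Return $\mathcal C'$ and the set $\mathcal F'$ of marked facilities.

**Theorem 3** *For every $\varepsilon\in(0,1/2)$, Euclidean `FkMed` and `FkMeans` have $(1+\varepsilon)$-summaries of size $\Gamma\ell\,(k/\varepsilon)^{O(1/\varepsilon^2)}$. The algorithm is randomized and runs in $(|\mathcal I|/\varepsilon)^{O(1)}$ time.*

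**Proof** We may assume $k\le|\mathcal F|$. Step 2 ensures that Algorithm 1 has the stated running time, and
$$|\mathcal F'|\le\Gamma k|\mathcal C'|^h\le\Gamma(k/\varepsilon)^{O(1/\varepsilon^2)}.$$

Assume that the coreset construction succeeds. Take an optimal solution $\mathcal H$, and assign each client of $\mathcal C'$ to its nearest member. For $f\in\mathcal H$, let $\mathcal T_f$ be the tuple given by Lemma 8 for the normalized weights of its cluster. If the cluster is empty, take any tuple.

We replace the members of $\mathcal H\setminus\mathcal F'$ one at a time. Such a facility $f$ was not marked, so step 4 marked $k$ facilities with label set $\tau(f)$ and no larger estimate for $\mathcal T_f$. At most $k-1$ of them are in the current solution, and we replace $f$ by one that is not. This preserves all label counts. By Lemma 8, it raises the cost of the cluster by a factor at most $(1+\eta)^2$.

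Now form the table of weighted connection costs between $\mathcal C'$ and $\mathcal F'$. Round each entry up by a factor at most $1+\eta$ to a floating-point number with $O(\log(|\mathcal I|/\varepsilon))$ bits. A feasible subset of $\mathcal F'$ that is optimal for this table has approximation ratio at most $(1+\eta)^4/(1-\eta)\le1+\varepsilon$ for $\mathcal I$.

If $(|\mathcal F'|+1)^k\le|\mathcal I|$, find this subset by enumeration. Otherwise,
$$\log|\mathcal I|\le k\log(|\mathcal F'|+1)\le\ell\,(k/\varepsilon)^{O(1)},$$
where the second step uses $\Gamma\le2^\ell$. In this case, send $k$, the table, the label sets, and the range bounds truncated at $k+1$. Let $\mathcal O$ return the optimal subset. The message has the claimed length. □

## 5 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, polynomial-time data reduction for Euclidean fair-range clustering stops at size $\Gamma k^{\Theta(1/\varepsilon^2)}$ for small fixed $\varepsilon$, up to a factor $\ell$. The obstruction lies in the facilities, and it persists when the clients are already as few as in a coreset.

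Our bounds concern the size of the reduced instance, and they do not restrict the running time of a parameterized approximation scheme. The constants $c$ and $\varepsilon_0$ come from a PCP and are small. Finding the leading constant in the exponent remains open.

## 6 Broader Impact

This work is theoretical. It shows that aggressive shortlisting of candidate representatives can lose solution quality in the worst case. It makes no claim about typical data or about which fairness constraints are appropriate.

## A Proof of Lemma 1

**Proof** We construct polynomial-size nondeterministic circuits for unsatisfiability. Let $\sigma=o(t)$ bound the query length, and let $N$ be large.

*A score that recognizes half of a set.* Let $\mathcal Z$ be a nonempty set of unsatisfiable strings of length $N$. Draw $Y=(y_i^0,y_i^1)_{i\in[t]}$ independently and uniformly from $\mathcal Z$, and draw independent uniform bits $b_1,\dots,b_t$. Run the algorithm on $(y_i^{b_i})_{i\in[t]}$, and let $J$ be its query. Since the bits are independent given $Y$,
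$$\sum_{i=1}^t I(b_i;J\mid Y)\le H(J)\le\sigma+1.$$
Some index $i$ therefore has $I(b_i;J\mid Y)=o(1)$. By the inequalities of Pinsker and Jensen, the laws of $J$ given $(Y,b_i=0)$ and given $(Y,b_i=1)$ have expected total variation distance at most $0.01$. Fix all strings except $y_i^1$ so that this bound still holds.

Let $\pi$ be the law of $J$ when $b_i=0$. It does not depend on $y_i^1$. For any $y\in\{0,1\}^N$, consider the experiment with $b_i=1$ and $y_i^1=y$. Let $\pi_y(J)$ be the probability that it queries $J$, and let $a_y(J)\le\pi_y(J)$ be the probability that it queries $J$ and rejects. Define
$$\Phi(y)=\sum_J\min\{\pi(J),a_y(J)\}=\mathbb E_{J\sim\pi}\min\Big\{1,\frac{a_y(J)}{\pi(J)}\Big\}.$$
If $y$ is satisfiable, then $\Phi(y)\le\sum_Ja_y(J)\le1/3$. By Markov's inequality, $\pi_y$ is within distance $0.02$ of $\pi$ for at least half of the strings $y\in\mathcal Z$. For these strings,
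$$\Phi(y)\ge\sum_Ja_y(J)-\sum_J\max\{0,\pi_y(J)-\pi(J)\}\ge\tfrac23-0.02>0.64.$$

Start with all unsatisfiable strings, remove those just recognized, and repeat. We obtain at most $N+1$ scores. Every unsatisfiable string has some score above $0.64$, and every satisfiable string has all scores at most $1/3$.

*Certifying a large score.* By Hoeffding's inequality and a union bound, there is a list of $O(N)$ queries from the support of $\pi$ whose empirical average approximates $\Phi(y)$ within $0.01$ for every $y$. The advice for this score contains $i$, the fixed strings, and the triple $(J,\pi(J),\mathcal O(J))$ for each listed query. It has polynomial length.

Given this advice and $y$, each listed $a_y(J)$ is the acceptance probability of an explicit polynomial-size circuit. The protocol of Goldwasser and Sipser [1986] is an Arthur–Merlin proof that such a probability is at least a claimed value $p$. It is sound whenever the probability is below $0.9p$. Amplifying the protocol and fixing its coins turns it into a polynomial-size nondeterministic circuit.

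Our verifier guesses a score and a value $p_J$ for each listed query, and certifies these values. It accepts if the average of $\min\{1,p_J/\pi(J)\}$ is at least $0.6$. For an unsatisfiable string, the true values for a suitable score give at least $0.63$. For a satisfiable string, certified values give at most $(1/3+0.01)/0.9<0.4$. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, which is equivalent to the claim. □

## B Proof of Lemma 4

**Proof** We combine the convexity idea of Behrend [1946] with the bit-flipping idea behind two-server private information retrieval [Chor et al., 1998].

Let $K\ge2$ be the least integer with $K^K\ge q$. Identify the symbols with distinct vectors in $\{0,\dots,K-1\}^K$, and put $Q=K^3$. For $x\in\mathbb Z_Q^{K+1}$, define
$$h_x(v)=\Big(\sum_{i=1}^Kx_iv_i+x_{K+1}\|v\|^2\Big)\bmod Q .$$
Let $h_{x,1}(v),h_{x,2}(v),h_{x,3}(v)$ be the base-$K$ digits of this number. For a symbol $w$, put $w^*=(-2w,1)\in\mathbb Z_Q^{K+1}$. Then
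$$\big(h_{x+w^*}(v)-h_{x+w^*}(w)\big)-\big(h_x(v)-h_x(w)\big)\equiv\|v-w\|^2\pmod Q.\tag{4}$$
For $v\ne w$, the right-hand side lies in $[1,K(K-1)^2]$, so it is nonzero modulo $Q$.

Index the bits of $z\in\{0,1\}^K$ by $0,\dots,K-1$, and let $\mathbf e_i$ be the corresponding unit vectors. Set
$$\mathcal X=\{0,1\}^2\times[3]\times\mathbb Z_Q^{K+1}\times\{0,1\}^K,\qquad E_v(a,b,j,x,z)=z_{h_{x,j}(v)}.$$
Thus $|\mathcal X|=12m$, where $m=Q^{K+1}2^K=2^{O(K\log K)}\le q^{O(1)}$ by the minimality of $K$.

For a symbol $w$, associate with each of the $m$ pairs $(x,z)$ the block
$$\Big\{\big(a,\ b,\ j,\ x+aw^*,\ z\oplus b\,\mathbf e_{h_{x+aw^*,j}(w)}\big):a,b\in\{0,1\},\ j\in[3]\Big\}.$$
For fixed $(a,b,j)$, the map from $(x,z)$ to the last two components is a bijection. Hence these blocks partition $\mathcal X$.

Fix such a block and a symbol $v\ne w$. By congruence (4), there are $a$ and $j$ with $h_{x+aw^*,j}(v)\ne h_{x+aw^*,j}(w)$. Consider the two positions of the block with this $a$ and $j$. Their last components differ precisely in the bit read by $E_w$, while $E_v$ reads another bit. Thus $E_w$ takes different values at the two positions and $E_v$ takes equal values. The words disagree at one of them. □

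## C Proof of Lemma 5

**Proof** Index the $M/D=qm$ readers by pairs $(p,i)\in\mathbb F_q\times[m]$. Let $\mathcal A_{(p,i),g}$ be the restriction of $W_{g,y_g}$ to the positions
$$\{(p,j,x):j\in[2s],\ x\in\mathcal X_{y_g(p)+g(j),\,i}\}.$$
There are $24s=D$ such positions. For fixed $g$, these sets partition all positions, which proves (i).

Suppose that $y\ne y_g$. These polynomials have degree less than $N\le q/2$, so $y(p)\ne y_g(p)$ for at least $q/2$ values of $p$. Fix such a value and any $g'\in\mathcal G$. Consider the polynomial
$$y(p)+g(Z)-y_{g'}(p)-g'(Z).$$
If $g'=g$, it is a nonzero constant. Otherwise it is nonconstant, because $g$ and $g'$ both have constant term zero. In either case it has at most $s$ roots.

Consequently, $y(p)+g(j)\ne y_{g'}(p)+g'(j)$ for at least $s$ values $j\in[2s]$. By Lemma 4, each of these values contributes an element of $\mathcal A_{(p,i),g'}\setminus W_{g,y}$, for every $i$. Summing over all readers, the intersection in (ii) has size at most $M-sqm/2=M-M/48$. □

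## D Proof of Lemma 6

**Proof** Take a circuit of size $N^{O(1)}$ that accepts $(W,g,y,z)$ exactly when $g\in\mathcal G$, $W=W_{g,y}$, and $z$ satisfies $y$. It has $M+s\lceil\log q\rceil+2N\le2M$ inputs. Apply Lemma 2 with $\delta=1/400$. Let $\Psi_0$ be the resulting formula, and let $R$ be its number of clauses.

We use the expander replacement of Papadimitriou and Yannakakis [1991]:

1. Repeat each clause $M$ times, and replace every variable occurrence by a fresh copy of that variable.
2. For each input bit $W(x)$, add $R$ further copies $u_{1,x},\dots,u_{R,x}$.
3. On the copies of each original variable, place a constant-degree multigraph with edge expansion at least one. Express equality along each edge by two clauses.

This gives at most $4RM$ variables, each occurring in a bounded number of clauses. Add unused variables to reach exactly $4RM$. Property (i) follows by giving all copies their original values.

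Let $\gamma_1=\min\{\gamma_0/2,1/200\}$, and suppose that an assignment violates at most $\gamma_1RM$ clauses. Give each original variable the majority value of its copies, breaking ties arbitrarily. By expansion, at most $\gamma_1RM$ copies differ from their majority.

Each copy occurs in at most one clause from step 1. The majority assignment therefore violates at most $2\gamma_1RM$ of those clauses, and hence at most $\gamma_0R$ clauses of $\Psi_0$. By Lemma 2, its $W$-part is within distance $2M/400=M/200$ of a good word. The variables $u_{j,x}$ disagree with this word in at most $RM/200+\gamma_1RM\le RM/100$ places. □

## E Proof of Lemma 7

**Proof** Repeat formulas as needed to index the list as $(y_g)_{g\in\mathcal G}$. Take the sets from Lemma 5 and the formula $\Psi$ from Lemma 6. The *ordinary elements* are the triples in $[R]\times[M]\times\{0,1\}$ and the clauses of $\Psi$. The sets are organized in groups of two kinds.

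- **Reader groups.** For each $j\in[R]$ and $i\in[M/D]$, one group contains the sets $\{j\}\times\mathcal A_{i,g}$ for $g\in\mathcal G$.
- **Verifier groups.** Partition the variables of $\Psi$ into bundles of size $D$. Each bundle has a group with one set for each assignment to the bundle. The set contains the clauses satisfied by that partial assignment. It also contains $(j,x,1-b)$ whenever the assignment gives $u_{j,x}$ the value $b$.

There are $P=5RM/D$ groups, and every set has at most $B=(\Lambda+1)D$ ordinary elements. Give each group $B$ new *guard elements*, and add them to all of its sets. Let $\mathcal U$ consist of the ordinary and guard elements. Since $\Psi$ has at most $4\Lambda RM$ clauses,
$$PB\le|\mathcal U|\le(9\Lambda+7)RM.$$
Every set has size at most $2B\le2|\mathcal U|/P=O(s)$. This proves (i) and (ii) for a sufficiently large absolute constant $\kappa$. The construction takes polynomial time for fixed $s$.

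Suppose that $y_g$ is satisfiable, and let $W=W_{g,y_g}$. Select index $g$ in every reader group. In the verifier groups, select the assignment from Lemma 6(i). The readers cover all triples $(j,x,W(x))$. The verifier covers all triples $(j,x,1-W(x))$ and all clauses. Every guard is covered, which proves (iii).

Now suppose that no formula is satisfiable, and take at most $P$ sets. We first arrange that each group supplies exactly one. Suppose that some group is missing. If fewer than $P$ sets are selected, add one from that group. Otherwise another group supplies at least two sets, and we exchange one of them for a set from the missing group. The exchange loses at most $B$ ordinary elements and gains $B$ guards. Coverage therefore never decreases.

The verifier groups now define an assignment to $\Psi$. If it violates more than $\gamma_1RM$ clauses, then these clauses are uncovered. Otherwise, Lemma 6(ii) gives a good word $W=W_{g,y}$. Here $y$ is satisfiable, so $y\ne y_g$.

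Consider the $RM$ triples $(j,x,W(x))$. By Lemma 5(ii), the readers miss at least $RM/48$ of them. The verifier covers such a triple only if $u_{j,x}\ne W(x)$, which happens at most $RM/100$ times. At least $(\frac1{48}-\frac1{100})RM>\gamma_1RM$ triples remain uncovered.

In both cases at least $\gamma_1RM$ elements are missed. This proves (iv) with $\gamma=\gamma_1/(9\Lambda+7)$. □

## F Proof of Lemma 8

**Proof** Every finite Euclidean set has a map $\varphi$ into a Euclidean space with $\|\varphi(x)-\varphi(y)\|^2=\|x-y\|$ [Schoenberg, 1938]. Applying this map to the clients and facilities reduces the case $\rho=1$ to the case $\rho=2$. We therefore assume $\rho=2$.

Let $\bar x$ be the mean of $\mu$, and let $V=\mathbb E_{x\sim\mu}\|x-\bar x\|^2$. Then $\mathrm{cost}_\mu(f)=V+\|\bar x-f\|^2$. Draw a tuple $\mathcal T$ of $h$ independent samples, and let $\hat x$ be its mean. The quantity $h\|\hat x-\bar x\|^2+\mathrm{cost}_{\mathcal T}(\bar x)$ has expectation $2V$. We can thus fix a tuple with
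$$\|\hat x-\bar x\|^2\le2V/h\qquad\text{and}\qquad\mathrm{cost}_{\mathcal T}(\bar x)\le2V.$$

Let $f$ and $f'$ satisfy the hypothesis, and put $A=\mathrm{cost}_\mu(f)\ge V$. We have
$$\mathrm{cost}_{\mathcal T}(f)\le2\,\mathrm{cost}_{\mathcal T}(\bar x)+2\|\bar x-f\|^2\le4A.$$
It follows that
$$\|\hat x-f'\|^2-\|\hat x-f\|^2=\mathrm{cost}_{\mathcal T}(f')-\mathrm{cost}_{\mathcal T}(f)\le4A/h.$$
Two applications of the triangle inequality give
$$\|\bar x-f'\|\le\|\bar x-f\|+2\sqrt{2V/h}+2\sqrt{A/h}\le\|\bar x-f\|+5\sqrt{A/h}.$$
The function $z\mapsto\sqrt{V+z^2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Hence $\sqrt{\mathrm{cost}_\mu(f')}\le(1+5/\sqrt h)\sqrt A$, and squaring proves the lemma. □
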